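# LBFGS with Exact Line Search Can Stall on Averaged Hinge Losses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Teo, Le, Smola and Vishwanathan conjectured that LBFGS works on large Support Vector Machine problems because averaging smooths out the hinge loss. We show that even averaging which removes every kink need not suffice. For every memory $n\ge2$ and every $\nu<1/3$ we construct a data distribution in dimension $2n+2$ whose expected hinge loss has a $\nu$-Hölder gradient. On the regularized risk, with a small regularization constant, LBFGS with standard scaling and exact line search converges from the origin to a point that is not optimal. On samples from this distribution, the number of iterations needed for a fixed accuracy tends to infinity with the sample size. Conversely, LBFGS with any Wolfe line search converges when $\nu>(n-1)/(n+1)$, which confirms the conjecture for bounded densities on the unit ball. The critical exponent for memory two is therefore exactly $1/3$.

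**Keywords:** Regularized Risk, Support Vectors, Quasi-Newton Methods, Lower Bounds

## 1. INTRODUCTION

A linear Support Vector Machine is trained by minimizing

$$J(w):=\tfrac\lambda2\|w\|^2+R(w),\qquad R(w):=\mathbb E_{z\sim P}\max(0,1-\langle w,z\rangle).\tag{1}$$

Here $z$ is an instance multiplied by its label, $P$ is a distribution on the unit ball of $\mathbb R^d$, and $\lambda>0$. We write $J_m$ and $R_m$ when $P$ is replaced by the empirical distribution of $m$ independent examples.

The architecture of Teo et al. [9] offers two solvers for this problem. Their bundle method reaches accuracy $\epsilon$ in $O(1/(\lambda\epsilon))$ iterations for every $m$, and this dependence on $\epsilon$ is tight [12]. The other solver is LBFGS. In Section 4.2 they note that it does well on continuously differentiable problems, and observe that it also handles the hinge loss when data are plentiful. They conjecture that averaging over many losses is the reason.

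Whenever $P$ has a density, the infinite-sample objective $J$ is strongly convex and continuously differentiable. However, the convergence theorem for LBFGS [6] assumes a bounded Hessian, which a density does not guarantee. The failures of LBFGS on convex functions that we know of [1, 11] occur at kinks, which a density rules out. The conjecture thus falls between the known results.

We measure the smoothing effect of $P$ as follows. For $0<\nu\le1$, call $P$ **$\nu$-spread** if there is a constant $K$ with

$$P\{z:|\langle w,z\rangle-1|\le r\}\le Kr^\nu\quad\text{for all }w\text{ and all }r>0.\tag{2}$$

Then $\nabla R(w)=-\mathbb E[z\mathbf 1\{\langle w,z\rangle<1\}]$, and $\|\nabla R(w)-\nabla R(w')\|\le K\|w-w'\|^\nu$. A bounded density is 1-spread. We obtain the following picture for (1).

| Memory | Can fail, with exact line search | Converges, with any Wolfe line search |
|---|---|---|
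| $n=1$ | for no density | for every density |
| $n=2$ | $\nu<1/3$ | $\nu>1/3$ |
| $n\ge3$ | $\nu<1/3$ | $\nu>(n-1)/(n+1)$ |

The failures use dimension $d\ge2n+2$ and a sufficiently small $\lambda$. To our knowledge they are the first examples in which standard LBFGS converges to a nonstationary point of a continuously differentiable, strongly convex function.

Section 2 defines the method and states the results. Section 3 describes the construction, and Section 4 discusses related work and open cases. All proofs are in the appendix.

## 2. LBFGS ON REGULARIZED RISKS

### 2.1 The Method

Start at $w_0=0$ and let $g_k\in\partial J(w_k)$. For each step put

$$s_k=w_{k+1}-w_k,\quad y_k=g_{k+1}-g_k,\quad\delta_k=\langle s_k,y_k\rangle,\quad t_k=s_k/\delta_k,$$

$$\tau_k=\|t_k\|,\quad\sigma_k=\|s_k\|^2/\delta_k,\quad\kappa_k=\|y_k\|^2/\delta_k,\quad\gamma_k=1/\kappa_k.$$

The BFGS update with pair $k$ is

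$$H\mapsto V_kHV_k^\top+\delta_kt_kt_k^\top,\qquad V_k=I-t_ky_k^\top.\tag{3}$$

Since $\langle t_k,y_k\rangle=1$, the matrix $V_k$ is an oblique projection, and

$$\|V_k\|^2\le\tau_k^2\|y_k\|^2=\sigma_k\kappa_k,\qquad\sigma_k\kappa_k\ge1.\tag{4}$$

LBFGS with memory $n$ and standard scaling [3, 6] sets $H_0=I$. For $k\ge1$ it forms $H_k$ by updating $\gamma_{k-1}I$ with the pairs $\max(0,k-n),\dots,k-1$, in this order. The step $s_k$ is a positive multiple of $-H_kg_k$.

An *exact line search* minimizes $J$ along this ray. A *Wolfe step*, with parameters $0<\theta_1<\theta_2<1$, satisfies

$$J(w_{k+1})\le J(w_k)+\theta_1\langle g_k,s_k\rangle,\qquad\langle g_{k+1},s_k\rangle\ge\theta_2\langle g_k,s_k\rangle.\tag{5}$$

### 2.2 Failure

**Theorem 1** *Let $n\ge2$, $d\ge2n+2$ and $0<\nu<1/3$. For every sufficiently small $\lambda>0$ there is a $\nu$-spread distribution $P$ with a density on the unit ball of $\mathbb R^d$ such that LBFGS with memory $n$ and exact line search, applied to (1) from $w_0=0$, converges to a point $\bar w$ with $\nabla J(\bar w)\ne0$. Every step satisfies (5) for all $\theta_1\le1/2$ and all $\theta_2$.*

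Since the steps are exact, they also satisfy the strong Wolfe conditions.

### 2.3 Convergence

The converse does not depend on the form of the loss. It tolerates small kinks, so that it also applies to finite samples.

**Theorem 2** *Let $J=\frac\lambda2\|\cdot\|^2+R$, where $R\ge0$ is convex, $R(0)\le1$, and all subgradients of $R$ have norm at most 1. Run LBFGS with memory $n$ and Wolfe steps.*

*(a) Suppose that $\frac{n-1}{n+1}<\nu\le1$ and*

$$\|a-a'\|\le K\|w-w'\|^\nu+\Delta\quad\text{for all }w,w'\text{ and }a\in\partial R(w),\ a'\in\partial R(w').\tag{6}$$

*Put $\phi=1-n\frac{1-\nu}{1+\nu}>0$. There is a constant $C$, depending only on $n,\nu,K,\lambda,\theta_1,\theta_2$, such that the following holds whenever $0<\epsilon\le1$ and $\epsilon\ge C\Delta^\phi$. Wolfe steps exist until an iterate with $\|g_k\|\le\epsilon$ is reached, and this takes at most $C\epsilon^{-(1+\nu)/(\nu\phi)}$ steps.*

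*(b) If $n=1$ and $R$ is continuously differentiable, the iterates converge to the minimizer.*

By strong convexity, $\|g_k\|\le\epsilon$ implies $J(w_k)-\min J\le\epsilon^2/(2\lambda)$ [9, Lemma 5]. Since $J(w_k)$ decreases, part (a) with $\Delta=0$ gives convergence to the minimizer.

### 2.4 Large Samples

The two theorems answer the conjecture in opposite ways, depending on the distribution.

**Corollary 3** *(a) Let $P$ be $\nu$-spread with $\nu>\frac{n-1}{n+1}$. With probability at least $1-\pi$, LBFGS with Wolfe steps minimizes $J_m$ to within $O\big(((d+\log(1/\pi))/m)^\phi\big)$. For any fixed accuracy and all sufficiently large $m$, the number of iterations is then bounded independently of $m$.*

*(b) For $n$, $\lambda$ and $P$ as in Theorem 1, there is an $\epsilon_0>0$ such that the number of iterations that LBFGS with exact line search needs to minimize $J_m$ to within $\epsilon_0$ tends to infinity almost surely as $m\to\infty$. This holds for every choice of subgradients.*

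In (b), a run that never reaches the accuracy counts as infinitely long. On the same samples the bundle method needs $O(1/(\lambda\epsilon_0))$ iterations for every $m$.

## 3. THE CONSTRUCTION

We first prescribe the iterates and gradients, and then find a distribution that produces them.

### 3.1 A Run That Stalls

A *formal run* is a sequence $(w_k,g_k)$ with $w_0=0$ and $g_k\ne0$ in which $s_k$ is a positive multiple of $-H_kg_k$ and $\langle s_k,g_{k+1}\rangle=0$. No objective is involved yet. In a formal run,

$$t_k=-\frac{H_kg_k}{\langle g_k,H_kg_k\rangle},\qquad\langle t_k,y_{k-1}\rangle=0.\tag{7}$$

The second identity follows from $H_ky_{k-1}=s_{k-1}$. To extend a formal run, we may choose any $\delta_k>0$ and any nonzero $g_{k+1}\perp t_k$.

The following identity lets us control the search direction for every memory $n\ge2$.

**Lemma 4** *Let $n\ge2$, and let a formal run be given up to $(w_k,g_k)$ with $k\ge1$. Let $a\ne0$, and let $f\ne0$ be orthogonal to all $t_i,g_i$ with $k-n<i\le k$. Put*

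$$v_1=ay_{k-1},\quad v_2=f,\quad v_1^*=t_{k-1}/a-t_k,\quad v_2^*=f/\|f\|^2-t_k.$$

*Then $v_1,v_2,t_k$ are mutually orthogonal, and $\langle v_i^*,v_j\rangle=\mathbf 1\{i=j\}$. Extend the run by $g_{k+1}=v_1+v_2$. If $H$ is obtained from any $\gamma I$ by updating with the pairs $i_0,\dots,k$, where $k-n<i_0\le k-1$, then*

$$Hv_1=a^2\delta_{k-1}v_1^*,\qquad Hv_2=\gamma\|f\|^2v_2^*.$$

*In particular, if $a^2\delta_{k-1}=\gamma_k\|f\|^2$, then $t_{k+1}=-\frac12(v_1^*+v_2^*)$.*

We call the extension *balanced* when the last condition holds.

Our run alternates two kinds of steps. The first changes the gradient by a tiny vector that is almost parallel to the gradient, so LBFGS records a large curvature in that direction. The second rotates the gradient onto the recorded vector, up to a new component of size $u$. LBFGS then discounts the main part of the gradient and moves almost entirely along the new component. This makes another step of the first kind possible.

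Roughly, balance requires curvature $u^{-2}$ for a gradient change of size $u$. The change therefore takes place over a distance $u^3$, which explains the exponent $1/3$.

Let $e_0,e_1,\dots$ be an orthonormal basis. Call a formal run **$(\chi,\nu)$-separated** if the following hold.

* **(S1)** $w_1=e_0$, $\sum_{k\ge1}\|s_k\|\le\chi$, and $\big\|y_0/\|y_0\|-e_0\big\|\le\chi$. For $k\ge1$, we have $y_k\perp e_0$ and $\|y_k\|\,|\langle t_k,e_0\rangle|\le\chi$.
* **(S2)** For every $k$, $\ \sigma_k+\sum_{l\ne k}\min(\tau_k\|y_l\|,\sigma_k\kappa_l)\le\chi$.
* **(S3)** The sums $\sum_k\|y_k\|$ and $\sum_k\|y_k\|^{1-\nu}\kappa_k^\nu$ are finite.

**Lemma 5** *For $n\ge2$, $d\ge2n+2$, $0<\nu<1/3$ and $\chi>0$, there is an infinite $(\chi,\nu)$-separated formal run with $\|g_k\|\ge1/2$ for all $k$.*

### 3.2 Realization by Hinge Losses

For each step we add two small balls of examples that cross the margin during that step. These examples may also affect other steps. Condition (S2) says that, seen from any other step, they have either negligible mass or negligible curvature. A fixed point argument then cancels their influence exactly.

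**Lemma 6** *For each $d$ there is a $\chi>0$ with the following property. For every $(\chi,\nu)$-separated formal run there is a finite measure $\mu$ with a density on $\{\|z\|\le9\}$, satisfying (2), such that*

$$F(w)=\tfrac12\|w\|^2+\int\max(0,1-\langle w,z\rangle)\,d\mu(z)$$

*has $\nabla F(w_k)=g_k$ and $F(w_{k+1})\le F(w_k)+\frac12\langle g_k,s_k\rangle$ for all $k$. The total mass of $\mu$ can be any sufficiently large number.*

## 4. OUTLOOK AND DISCUSSION

**Related Work** Liu and Nocedal [6] prove linear convergence of LBFGS when the Hessian is bounded above and below. The closest negative result is due to Asl and Overton [1]. They show that scaled LBFGS with memory one can converge to a non-optimal point of a piecewise linear function. Their later experiments [2] study smoothed versions of nonsmooth functions. Yu et al. [11] document the breakdown of LBFGS at kinks of empirical hinge risks and design a variant that avoids it. Lewis and Overton [5] study full BFGS on nonsmooth functions. Our mechanism involves no kink and, by Theorem 2(b), cannot occur with memory one.

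The strategy of prescribing a run and then interpolating an objective comes from the nonconvex counterexamples of Powell [8], Dai [4] and Mascarenhas [7]. Here the interpolant must be convex, and must moreover be an average of hinge losses. Theorem 2 follows the classical route through the condition number of $H_k$. Its exponent comes from tracking $\sigma_k$ and $\kappa_k$ separately.

**Extensions and Future Work** For $n\ge3$ we do not determine the critical exponent within $[1/3,(n-1)/(n+1)]$. For $n=2$ the endpoint $\nu=1/3$ is open. The counterexample uses exact line search and extreme scales, and its suboptimality may be very small. We do not claim that it defeats every Wolfe line search, or that the stall is permanent on a finite sample.

**Summary** Averaging justifies LBFGS when the data are sufficiently spread around every margin. Continuous differentiability of the averaged risk does not guarantee convergence once the method stores two or more pairs.

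## A. PROOFS

We use two consequences of (3) throughout. The updated matrix maps $y_k$ to $s_k$, and it maps any $x\perp t_k$ to $V_kHx$.

**PROOF OF LEMMA 4.** The orthogonality and duality relations follow from (7), from $\langle t_{k-1},y_{k-1}\rangle=1$, and from the choice of $f$.

The vector $f$ is orthogonal to $t_i$ and $y_i$ for $i_0\le i<k$. Hence the matrix before the last update maps $f$ to $\gamma f$. It maps $v_1$ to $a\delta_{k-1}t_{k-1}$. As $v_1,v_2\perp t_k$, the last update multiplies these two images by $V_k$. The formulas now follow from $\langle y_k,f\rangle=\|f\|^2$ and $\langle y_k,t_{k-1}\rangle=a$. The final claim follows from (7). □

**PROOF OF LEMMA 5.**

*Parameters.* Since $(1-\nu)/\nu>2$, we can choose $\omega>1$ close to 1, and then a large odd integer $\ell$, such that $N=\omega^\ell$ satisfies

$$\omega(1-1/N)>1,\qquad\beta:=2\omega^2\frac{N+1}{N-1}<\frac{1-\nu}{\nu}.\tag{8}$$

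For small $\eta>0$ and $j\ge0$ put

$$r_j=\eta^{\omega^{2j}},\qquad c_j=r_j^N,\qquad u_j=c_jr_j/2.$$

The symbols $O$, $o$, $\asymp$ and $\sim$ refer to $\eta\to0$ and are uniform in the step index.

*The first three steps.* Take

$$g_0=-\eta^{-4}e_0,\quad g_1=-\eta^{-2}e_1,\quad g_2=-\eta^{-1}e_2,\quad\delta_0=\eta^{-4},\quad\delta_1=\eta.$$

Then (3) and (7) give $t_0=\eta^4e_0$, $t_1=t_0+\eta^2e_1$ and $t_2=t_1+\eta e_2$. Set

$$p_0=e_3,\quad q_0=u_0y_1/\|y_1\|,\quad g_3=p_0+q_0,\quad\Gamma=u_0^2\gamma_1,\quad\delta_2=\Gamma\|y_2\|^2.$$

This is a balanced extension with $v_1=q_0$ and $v_2=p_0$. Its dual vectors are

$$p_0^*=e_3-t_2,\qquad q_0^*=\|y_1\|t_1/u_0-t_2.$$

*The induction.* At time $k=2j+3$ we maintain that $g_k=p_j+q_j$ is a balanced extension, so that $t_k=-\frac12(p_j^*+q_j^*)$, and that

$$p_j=e_3+o(1),\quad\|q_j\|=u_j,\quad\|p_j^*\|\le3,\quad\|q_j^*\|\sim1/u_j,\quad\tau_{k-1}\|y_{k-1}\|\sim1.\tag{9}$$

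This holds for $j=0$, with $\|p_0^*\|\le2$. Suppress the index $j$ and define

$$g_{k+1}=(1+c)(p-q),\qquad\delta_k=\Gamma r^\beta c^2u_{j+1}^2.$$

By duality $g_{k+1}\perp t_k$. Moreover,

$$y_k=cp-(2+c)q,\qquad\|y_k\|\sim c,\qquad\tau_k\sim\frac1{cr}.\tag{10}$$

We claim that there is a vector $h$ with

$$t_{k+1}=-V_kh,\qquad\|h\|\le\max(\|p^*\|,2),\qquad\langle y_k,h\rangle=c+O(c^2).\tag{11}$$

Write $H_{k+1}g_{k+1}=V_kH'g_{k+1}$, where $H'$ is the matrix before the update with pair $k$.

If $n\ge3$, Lemma 4 applies to $H'$. Hence $t_{k+1}$ lies in the span of $p^*$ and $q^*$. Within this span, the conditions $\langle t_{k+1},y_k\rangle=0$ and $\langle t_{k+1},g_{k+1}\rangle=-1$ determine it uniquely. The vector $-V_kh$ with $h=p^*/(1+c)$ satisfies both. Since $\langle y_k,h\rangle=c/(1+c)$, this gives (11).

If $n=2$, then $H'g_{k+1}=\gamma_kV_{k-1}g_{k+1}$, because $p,q\perp t_{k-1}$. Take $h=V_{k-1}g_{k+1}/\|g_{k+1}\|^2$. Then $\langle h,g_{k+1}\rangle=1$, so $t_{k+1}=-V_kh$. By (4) and (9), $\|h\|\le2$. Since $q\perp t_{k-1}$ and $q\perp p$,

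$$\langle q,h\rangle=\langle q,g_{k+1}\rangle/\|g_{k+1}\|^2=O(u^2).$$

Together with $y_k=\frac c{1+c}g_{k+1}-2q$, this gives (11).

Next choose $q_{j+1}$ of length $u_{j+1}$, orthogonal to $e_0$ and to all $t_i,g_i$ with $k+1-n<i\le k+1$. There are at most $2n+1<d$ constraints. Put

$$p_{j+1}=y_k/c,\qquad g_{k+2}=p_{j+1}+q_{j+1},\qquad\delta_{k+1}=\Gamma r^\beta\|y_{k+1}\|^2.$$

This extension is balanced, with $a=1/c$ and $f=q_{j+1}$. By (10) and (11),

$$\|p_{j+1}-p_j\|\le2r,\qquad p_{j+1}^*=ct_k-t_{k+1}=h+O(c/r).$$

Both $\sum_jr_j$ and $\sum_jc_j/r_j$ are $o(1)$. Hence $p_{j+1}=e_3+o(1)$ and $\|p_{j+1}^*\|\le2+o(1)$, uniformly in $j$. Finally,

$$t_{k+1}=ct_k-p_{j+1}^*,\qquad y_{k+1}=-2q/c-c(p-q)+q_{j+1}.\tag{12}$$

Thus $\tau_{k+1}\sim1/r$ and $\|y_{k+1}\|\sim r$. The vector $q_{j+1}^*=q_{j+1}/u_{j+1}^2-t_{k+1}$ therefore has norm $\sim1/u_{j+1}$. This restores (9). In particular, $g_k=e_3+o(1)$ for all $k\ge3$, so $\|g_k\|\ge1/2$ for all $k$.

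*Sizes of the steps.* Put $\varepsilon_{2j+3}=c_j$ and $\varepsilon_{2j+4}=r_j$. The definition of $\beta$ gives $r_j^\beta u_{j+1}^2=c_j^\beta/4$. So for every $k\ge3$,

$$\|y_k\|\sim\varepsilon_k,\quad\kappa_k\asymp\Gamma^{-1}\varepsilon_k^{-\beta},\quad\tau_k=O(\varepsilon_k^{-1-1/N}),\quad\sigma_k=O(\Gamma\varepsilon_k^{\beta-2/N}).\tag{13}$$

Because $\ell$ is odd, the $\varepsilon_k$ are distinct terms of the sequence $(\eta^{\omega^i})_{i\ge0}$. Hence $\sum_k\varepsilon_k^b=o(1)$ for each fixed $b>0$. Condition (S3) follows, since $1-\nu-\beta\nu>0$.

*Condition (S2).* Let $k,l\ge3$ be distinct. If $\varepsilon_l<\varepsilon_k$, then $\varepsilon_l\le\varepsilon_k^\omega$, and

$$\tau_k\|y_l\|=O\big(\varepsilon_l^{\,1-(1+1/N)/\omega}\big).$$

Otherwise $\varepsilon_k\le\varepsilon_l^\omega$, and

$$\sigma_k\kappa_l=O\big(\varepsilon_l^{\,\omega(\beta-2/N)-\beta}\big).$$

Both exponents are positive, by (8) and $\beta>2$. These terms therefore sum over $l$ to $o(1)$.

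For $k\le2$, the initial values give $\tau_k\sum_{l>k}\|y_l\|=O(\eta)$. For $l\le2$ and $k>l$ we have $\sigma_k\kappa_l=o(1)$. This follows from (13) and

$$\sigma_0\sim\gamma_0\sim\eta^4,\qquad\sigma_1\sim\gamma_1\sim\eta^5,\qquad\sigma_2\sim\gamma_2=\Gamma=o(\eta^5).$$

These cases cover all pairs $(k,l)$. Since also $\sigma_k=o(1)$ for every $k$, (S2) holds for small $\eta$.

*Condition (S1).* We have $s_0=e_0$ and $y_0/\|y_0\|\to e_0$. The identity $\|s_k\|=\sigma_k/\tau_k\le\sigma_k\|y_k\|$ gives $\sum_{k\ge1}\|s_k\|=o(1)$. All $g_k$ with $k\ge1$ are orthogonal to $e_0$.

It remains to bound $\|y_k\||\langle t_k,e_0\rangle|$. For $k=1,2$ it is $O(\eta^2)$. For $k=2j+3$ it is $O(c_j+c_j|\langle q_j^*,e_0\rangle|)$. Here $|\langle q_0^*,e_0\rangle|=O(\eta^2/u_0)$, and $|\langle q_j^*,e_0\rangle|=O(1/r_{j-1})$ for $j\ge1$. In both cases the product is $o(1)$. For the following step, (12) then gives $|\langle t_{k+1},e_0\rangle|\le4$, while $\|y_{k+1}\|=o(1)$. □

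**PROOF OF LEMMA 6.** Take $\chi\le1/12$. Constants $C$ in this proof depend only on $d$.

*Examples for one step.* Let $\xi_k$ be a vector, to be determined later, with $\|\xi_k\|\le1/(4\tau_k)$. By (4), $\|\xi_k\|\le\|y_k\|/4$. Put $b_0=0$ and $b_k=\|y_k\|$ for $k\ge1$, and define

$$x_k=w_k+\tfrac34s_k,\qquad v_k^\pm=\tfrac12(y_k-\xi_k)\pm b_ke_0.$$

By (S1), each $v\in\{v_k^+,v_k^-\}$ satisfies

$$\langle t_k,v\rangle\ge\tfrac14,\qquad\|v\|\le2\|y_k\|,\qquad\tfrac14\|y_k\|\le|\langle x_k,v\rangle|\le4\|y_k\|.$$

For the last bounds, use $x_0=\frac34e_0$, and $\|x_k-e_0\|\le\chi$ when $k\ge1$.

For each sign, spread mass $|\langle x_k,v\rangle|$ uniformly over the ball with center $\bar z=v/\langle x_k,v\rangle$ and radius $\varrho_k=\delta_k/(400\|y_k\|)$. Let $\mu_k$ be the sum of these two measures, and let $R_k$ be the integral of the hinge loss against $\mu_k$. Since $\|\bar z\|\le8$ and $\varrho_k\le\|s_k\|\le1$, the support lies in $\{\|z\|\le9\}$.

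At $w=w_k+\alpha s_k$,

$$\langle w,\bar z\rangle-1=(\alpha-\tfrac34)\,\delta_k\langle t_k,v\rangle/\langle x_k,v\rangle.$$

For $\alpha\in[0,\frac23]\cup\{1\}$, the absolute value is at least $\delta_k/(192\|y_k\|)>2\varrho_k$. As $\|w\|\le2$, the entire ball stays on one side of the margin for $\alpha\le2/3$, and lies on the other side at $\alpha=1$. For either sign of $\langle x_k,v\rangle$, this crossing adds exactly $v$ to the gradient. Therefore

$$\nabla R_k(w_{k+1})-\nabla R_k(w_k)=y_k-\xi_k.\tag{14}$$

*Regularity.* For all $w$ and $r>0$,

$$\mu_k\{|\langle w,z\rangle-1|\le r\}\le C\min(\|y_k\|,\kappa_kr).\tag{15}$$

Indeed, the total mass is at most $8\|y_k\|$. If $r\le1/2$ and the slab meets the support, then $\|w\|\ge1/18$. The slab then has width at most $36r$, and contains at most a fraction $Cr/\varrho_k$ of each ball. If $r>1/2$, use $\kappa_k\ge\|y_k\|/\|s_k\|\ge\|y_k\|$.

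An example can change sides between $w$ and $w'$ only if $|\langle w,z\rangle-1|\le9\|w-w'\|$. So (15) gives

$$\|\nabla R_k(w)-\nabla R_k(w')\|\le C\min(\|y_k\|,\kappa_k\|w-w'\|).\tag{16}$$

*The fixed point.* For $\xi=(\xi_k)_{k\ge0}$ define

$$\Xi_k(\xi)=s_k+\sum_{l\ne k}\big(\nabla R_l(w_{k+1})-\nabla R_l(w_k)\big).$$

Since $\tau_k\|s_k\|=\sigma_k$, (16) and (S2) give $\tau_k\|\Xi_k\|\le C\chi$. Choose $\chi$ so that this is at most $1/4$. Then $\Xi$ maps the compact convex product of the balls $\{\|\xi_k\|\le1/(4\tau_k)\}$ into itself.

Each summand is continuous in $\xi_l$, because the centers and masses are continuous and the measures are uniform on balls of fixed radius. The series converges uniformly by (S3). Hence $\Xi$ is continuous in the product topology.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Choose $\xi=\Xi(\xi)$ and put $F_0=\frac12\|\cdot\|^2+\sum_kR_k$. By (14),

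$$\nabla F_0(w_{k+1})-\nabla F_0(w_k)=y_k.$$

Thus $b:=\nabla F_0(w_k)-g_k$ does not depend on $k$.

Add a uniform ball of any mass $M\ge8\|b\|+1$, with center $b/M$ and radius $1/8$. It contributes the constant gradient $-b$ on $\{\|w\|\le2\}$. The resulting measure $\mu$ gives $\nabla F(w_k)=g_k$. It satisfies (2) by (15), (S3) and the inequality

$$\min(\|y_k\|,\kappa_kr)\le\|y_k\|^{1-\nu}\kappa_k^\nu r^\nu.$$

The added ball contributes at most $CM\min(1,r)$ to any slab.

*Decrease.* On the first two thirds of step $k$, the gradient of $R_k$ is constant. By (16) and (S2), the remaining gradient changes by at most $1/(4\tau_k)$. Hence $\langle s_k,\nabla F\rangle\le-\frac34\delta_k$ there. On the last third, $\langle s_k,\nabla F\rangle\le\langle s_k,g_{k+1}\rangle=0$ by convexity. So $F$ decreases by at least $\delta_k/2=-\frac12\langle g_k,s_k\rangle$. □

**PROOF OF THEOREM 1.** Apply Lemma 6 to the run of Lemma 5. Since $F$ is strictly convex and $\langle\nabla F(w_{k+1}),s_k\rangle=0$, each $w_{k+1}$ is the unique minimizer on its search ray. By induction, LBFGS on $F$ produces exactly this run. The iterates converge by (S1), and by continuity the gradient at the limit has norm at least $1/2$. The Wolfe conditions follow from Lemma 6 and exactness.

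Let $\Lambda$ be the mass of $\mu$, and let $P$ be the law of $z/9$ under $\mu/\Lambda$. Then $J(w)=F(w/9)/\Lambda$ has the form (1) with $\lambda=1/(81\Lambda)$. The method is invariant under positive rescaling of the objective and of the variable. Every sufficiently large $\Lambda$ is available, hence so is every sufficiently small $\lambda$. □

To prove Theorem 2 we bound the condition number of $H_k$.

**Lemma 7** *For $k\ge1$, with all indices ranging over the stored pairs,*

$$\operatorname{cond}(H_k)\le4\sum_{i,j}\kappa_i\sigma_j\prod_{l\ne j}\sigma_l\kappa_l.$$

**PROOF.** In terms of $B=H^{-1}$, update (3) subtracts a positive semidefinite matrix and adds $y_iy_i^\top/\delta_i$. Thus $\|H_k^{-1}\|\le2\sum_i\kappa_i$. Expanding (3) and using (4) gives

$$\|H_k\|\le\gamma_{k-1}\prod_l\sigma_l\kappa_l+\sum_j\sigma_j\prod_{l>j}\sigma_l\kappa_l\le2\sum_j\sigma_j\prod_{l\ne j}\sigma_l\kappa_l.$$

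Multiply the two bounds. □

**PROOF OF THEOREM 2.** Put $D_k=-\langle g_k,s_k\rangle$. Wolfe steps keep $J(w_k)\le1$, so $w_k$, $g_k$ and $y_k$ are bounded in terms of $\lambda$. Strong convexity, (5) and the definition of the direction give

$$\sigma_k\le\frac1\lambda,\qquad(1-\theta_2)\tau_k\le\frac{\|s_k\|}{D_k}=\frac{\|H_kg_k\|}{\langle g_k,H_kg_k\rangle}\le\frac{\sqrt{\operatorname{cond}(H_k)}}{\|g_k\|}.\tag{17}$$

*(a)* Constants $c,C$ below depend only on the parameters listed in the theorem. We first show that

$$\|y_k\|\ge2\Delta\quad\Longrightarrow\quad\delta_k\ge c\|y_k\|^{1+1/\nu}.\tag{18}$$

Let $K'\ge K+\lambda$ be a constant that also bounds all $\|y_k\|$. Put $r=(\|y_k\|/(4K'))^{1/\nu}\le1$ and $\tilde w=w_{k+1}-ry_k/\|y_k\|$. By (6), each subgradient of $J$ at $\tilde w$ is within $\frac34\|y_k\|$ of $g_{k+1}$. The convex function $\Phi=J-\langle g_k,\cdot\rangle$ is minimized at $w_k$, so

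$$\Phi(w_k)\le\Phi(\tilde w)\le\Phi(w_{k+1})-\tfrac14r\|y_k\|\le\Phi(w_k)+\delta_k-\tfrac14r\|y_k\|.$$

This proves (18).

Let $\zeta=\frac{1-\nu}{1+\nu}$, so that $\phi=1-n\zeta$. Put $T=(C_0/\epsilon)^{1/\phi}$, with $C_0\ge1$ to be chosen. We prove by induction that, until $\|g_k\|\le\epsilon$ first occurs,

$$\|H_kg_k\|/\langle g_k,H_kg_k\rangle\le T.\tag{19}$$

This is clear for $k=0$. Suppose it holds for all $i<k$. Then $\tau_i\le T/(1-\theta_2)$, and hence $\|y_i\|\ge(1-\theta_2)/T$. We take the constant in the hypothesis on $\epsilon$ so large, given $C_0$, that $\Delta T\le(1-\theta_2)/2$. Then (18) applies and gives

$$\kappa_i\le C\delta_i^{-\zeta}=C(\tau_i^2/\sigma_i)^\zeta.$$

Since $\sigma_i\le1/\lambda$, we obtain $\sigma_i\kappa_i\le CT^{2\zeta}$. If $n\ge2$, then $\zeta<1/2$, and we also obtain $\sigma_i\kappa_i^2\le CT^{4\zeta}$.

In Lemma 7, a term with $i=j$ is a product of at most $n$ factors $\sigma_l\kappa_l$. A term with $i\ne j$ equals $\sigma_j(\sigma_i\kappa_i^2)\prod_{l\ne i,j}\sigma_l\kappa_l$. Hence $\operatorname{cond}(H_k)\le CT^{2n\zeta}$, with $C$ independent of $C_0$. For large $C_0$, (17) now gives (19).

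A Wolfe step exists at such an iterate. Subgradients at $w_k$ differ by at most $\Delta$. So for $s$ on the search ray, the directional derivative of $J$ along $s$ is at most

$$(1-\Delta T)\langle g_k,s\rangle<\theta_1\langle g_k,s\rangle.$$

The first condition in (5) therefore holds strictly for short steps. Since $J\ge0$, it holds with equality for some nonzero step. At that step, convexity gives the second condition for every subgradient.

Finally, (18) gives $\|s_k\|\ge\delta_k/\|y_k\|\ge cT^{-1/\nu}$ for any Wolfe step. Each step thus decreases $J$ by at least

$$\theta_1D_k\ge\theta_1\|s_k\|/T\ge cT^{-1-1/\nu}.$$

The total decrease is at most 1, which proves (a).

*(b)* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. By (5), $D_k\to0$. Strong convexity and $J(w_{k+1})\le J(w_k)$ give $\frac\lambda2\|s_k\|^2\le D_k$. So $s_k\to0$, and $y_k\to0$ by uniform continuity of the gradient on the level set.

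For $n=1$, Lemma 7, (4) and (17) give

$$\tau_{k+1}\le\frac{2\|y_k\|}{(1-\theta_2)\epsilon}\,\tau_k.$$

Hence $\tau_k\to0$, contradicting $\tau_k\|y_k\|\ge1$. Thus $\inf_k\|g_k\|=0$, and monotonicity of $J(w_k)$ together with strong convexity gives convergence. □

**PROOF OF COROLLARY 3.** Intersections of two halfspaces have VC dimension $O(d)$. We use the uniform law of large numbers for VC classes [10, Section 8.3] together with the bounded differences inequality. With probability at least $1-\pi$, the empirical and true probabilities of all these sets differ by at most

$$\Delta_0=C\sqrt{(d+\log(1/\pi))/m}.$$

For a unit vector $v$ and $\|z\|\le1$,

$$\langle v,z\rangle=\int_0^1\big(\mathbf 1\{\langle v,z\rangle>r\}-\mathbf 1\{\langle v,z\rangle<-r\}\big)\,dr.$$

So the empirical and true means of $z\mathbf 1\{\langle w,z\rangle<1\}$ differ by at most $2\Delta_0$, uniformly in $w$. Each margin hyperplane has true mass zero by (2), hence empirical mass at most $\Delta_0$. Consequently every subgradient of $R_m$ at every $w$ is within $3\Delta_0$ of $\nabla R(w)$.

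*(a)* The function $R_m$ satisfies (6) with $\Delta=6\Delta_0$. Apply Theorem 2(a) and the bound $\epsilon^2/(2\lambda)$ on the suboptimality. If $C\Delta^\phi>1$, the accuracy claim is immediate from $J_m(0)=1$.

*(b)* Take $\pi=m^{-2}$. By the Borel–Cantelli lemma, almost surely the subgradients of $J_m$ converge uniformly to $\nabla J$. Since $J_m(0)=J(0)$, the functions also converge uniformly on bounded sets.

Let $w_k^{(m)}$ be the iterates on $J_m$, and $w_k$ those on $J$. We show by induction that $w_k^{(m)}\to w_k$ for each fixed $k$. If this holds up to $k$, the chosen subgradients converge as well. Since the limiting $\delta_i$ are positive, the matrices and search directions converge. Strong convexity then implies that the minimizers along the search rays converge.

Put $\epsilon_0=\frac12(J(\bar w)-\min J)>0$. For each fixed $k$,

$$J_m(w_k^{(m)})-\min J_m\ \longrightarrow\ J(w_k)-\min J\ \ge\ 2\epsilon_0.$$

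Hence any fixed number of iterations fails to reach accuracy $\epsilon_0$ once $m$ is large enough. □
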